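# The effort needed to compute nested Monte Carlo tests and the iterated bootstrap with guaranteed precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of a Monte Carlo test is the probability that another probability lies below a threshold. We study $k$ such comparisons nested inside one another, as in the iterated bootstrap. We give an algorithm that reports a confidence interval of length $\Delta$ and errs with probability at most $\gamma$ on every such problem. Its expected effort is bounded through an explicit recursion in the *margins*, the distances between the inner probabilities and their thresholds. With a different constant, the same recursion bounds from below the worst-case effort of every black-box algorithm over problems with given margins. This requires thresholds bounded away from 0 and 1 and margins that are positive and not too large. Under a uniform Hölder condition with exponent $\xi$, and for fixed $k$, the optimal worst-case effort is of order $\log(1/\gamma)$ times $\Delta^{-2}$, $\Delta^{-2}\log^{2k}(1/\Delta)$ or $\Delta^{-2/\xi^k}$, according as $\xi>1$, $\xi=1$ or $\xi<1$. Under a Lipschitz condition, the middle order is also optimal for the $(k+1)$-fold bootstrap $p$-value. Our constants are large, so the results concern orders of effort.

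## 1. Introduction

Let $k\ge1$, and consider a Markov chain with kernel $Q$ that starts at a fixed state $o$ and takes $k+1$ steps. We call its states *nodes*. The root $o$ has *height* $k+1$, and each step from a node $x$ to a *child* $X'\sim Q(x,\cdot)$ lowers the height by one. A node of height 0 has an observable *outcome* $Y(x)\in\{0,1\}$. For higher nodes put $p(x)=\mathrm E[Y(X')\mid x]$, and at heights $1,\dots,k$ let
$$Y(x)=\mathbb I[p(x)\le\alpha(x)]\qquad\text{or}\qquad Y(x)=\mathbb I[p(x)>\alpha(x)].$$
The threshold $\alpha(x)\in[0,1]$ and the *direction* of the inequality are observable, but $p(x)$ is not. The target is $\beta=p(o)$. We call this a *problem of depth $k$*.

An algorithm may draw a fresh child of the root, or of any node drawn earlier, in any adaptive order. Nodes are black boxes, and the *effort* $e$ is the number of draws. The algorithm is *valid* for a problem if it only reports intervals of length at most $\Delta$, and reports one that misses $\beta$ with probability at most $\gamma$.

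For $k=1$, the nodes of height 1 are simulated datasets, $p(x)$ is the $p$-value of a Monte Carlo test and $\beta$ is its power. Gandy and Rubin-Delanchy [10] gave a valid algorithm for this case. They proved that its expected effort is finite if the distribution function of the $p$-value is Hölder continuous near $\alpha$. Greater depths arise when the bootstrap is iterated to improve its accuracy [1, 13]. The power of a double bootstrap test and the $p$-value of a triple bootstrap test both have depth 2.

The usual approach draws $B$ children of every node, at an effort of about $B^{k+1}$. Estimating each probability to within $\Delta$ then costs of order $\Delta^{-2(k+1)}$, and the result still has an unknown bias. Booth and Hall [3] studied how to divide resamples between the levels. Gandy [9, Section 4.4] nested a sequential procedure three times, with truncated inner loops. The fast double bootstrap [6] avoids the nesting but computes a different quantity. Chang and Hall [5] showed that using a single inner resample loses the gain in coverage accuracy of the double bootstrap.

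More is known for one threshold. Under regularity conditions, the cost of a root mean squared error $\Delta$ was reduced from $\Delta^{-3}$ [12] to $\Delta^{-5/2}$ [4], and then to $\Delta^{-2}\log^2(1/\Delta)$ by Giles and Haji-Ali [11]. Lee and Valiant [14] found the optimal effort when all inner probabilities keep a known distance from the threshold. Nguyen [16] proves lower bounds for convex penalties of one conditional expectation. At arbitrary depth, Syed and Wang [18] obtain costs at or near $\Delta^{-2}$, but they require smooth or Lipschitz functions between the levels, which excludes thresholds.

We ask how much effort a guaranteed precision requires at an arbitrary depth. The answer is a single quantity $H_c(\Delta)$, computed from the margins $|p(x)-\alpha(x)|$ by the recursion (2.1)–(2.2). With one value of the constant $c$, it bounds the effort of an algorithm that does not know the margins. With another, it gives a lower bound that applies even to algorithms that know them all. Neither bound needs smoothness. One consequence is that, under a Lipschitz condition, each further bootstrap iteration multiplies the optimal worst-case effort by a factor of exact order $\log^2(1/\Delta)$.

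Section 2 describes the algorithm and bounds its effort. Section 3 gives the lower bound, and Section 4 evaluates both bounds under Hölder conditions. Section 5 treats the iterated bootstrap, and Section 6 checks its conditions in an example. The proofs are in the Appendix.

## 2. The basic algorithm

### 2.1. Description

The algorithm consists of three procedures that call one another. $\mathrm{Test}$ tries to determine an outcome within a budget, and may return "unresolved". $\mathrm{Guess}$ always returns 0 or 1. $\mathrm{Interval}$ turns guesses about the children of $x$ into a confidence interval for $p(x)$. Every call uses fresh draws. The procedures keep a count, called the *charge*, which is an upper bound on the draws they use.

**Algorithm 1** (Basic algorithm).

$\mathrm{Test}(x,i)$, for $i\ge0$:

1. If $x$ has height 0, return $Y(x)$. Otherwise, if $i<2$, return "unresolved".
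2. Let $I=\mathrm{Interval}(x,i-2)$. If $\alpha(x)\in I$, return "unresolved". If not, return the outcome that $p(x)\in I$ would imply.

$\mathrm{Guess}(x,l)$, for $l\ge0$:

1. In stages $i=0,1,\dots,l$, run $\mathrm{Test}(x,i)$ exactly $2(l-i)+1$ times, at a charge of $4^i$ each.
2. At the end of a stage, if more than half of its runs returned the same value in $\{0,1\}$, stop and return that value.
3. If no stage does so, return 0.

$\mathrm{Interval}(x,m)$, for $m\ge0$:

1. For $n=1,2,\dots$, draw a child $X'$ of $x$ and an independent $G$ with $\mathrm P[G=l]=2^{-l-1}$, $l\ge0$.
2. If $G>m$, let $V_n=0$. Otherwise let
$$V_n=2^{G+1}\{\mathrm{Guess}(X',G)-\mathrm{Guess}(X',G-1)\},$$
where $\mathrm{Guess}(X',-1)=0$ at no charge.
3. Let $C_n$ be 1 plus the charges of the guesses made in step 2.
4. Stop at the first $N$ with $C_1+\dots+C_N\ge4^m$. Return the closed interval with endpoints
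$$\frac1N\Big(\sum_{n=1}^N V_n\pm600\cdot2^m\Big).$$

The $V_n$ are randomized multilevel differences in the sense of McLeish [15] and Rhee and Glynn [17]. Combining such differences with adaptive inner sampling is the idea of [11]. As in [10], some children are never resolved, and the interval must allow for them.

Our interval does so without estimating a variance or a bias. The reason is that $\mathrm{Guess}(x,l)$ errs with probability at most $4^{-l}$ times its own expected charge, at every node. The variance and the bias of $V_n$ are therefore both controlled by $\mathrm EC_n$. Difficult children use up the budget sooner, which makes $N$ smaller and the interval wider.

To reach a prescribed length $\Delta\in(0,1]$ with error probability $\gamma\in(0,1)$, we increase the budget. The user may supply a forecast $\hat H\ge1$ of the budget needed. It has no bearing on validity, and $\hat H=1$ is allowed.

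**Algorithm 2** (Prescribed length). Let $\hat m=\lceil\log_4\hat H\rceil$. For $m=0,1,\dots$:

1. Let $r_m=\lceil\log_4\{(|m-\hat m|+1)^2/\gamma\}\rceil$, and run $\mathrm{Interval}(o,m)$ exactly $2r_m+1$ times.
2. Let $J_m$ extend from the median of the left endpoints to the median of the right endpoints.
3. If $|J_m|\le\Delta$, stop and report $J_m$.

### 2.2. Expected effort

At heights $1,\dots,k$, define the *margin* $\theta(x)=|p(x)-\alpha(x)|$. At the root put $\theta(o)=\Delta$.

Fix $c>0$. Let $w(x)=1$ at height 0. At greater heights define recursively
$$\varphi_x(u)=\mathrm E\Big[\min\Big\{1,\frac u{w(X')}\Big\}\Bigm|x\Big],\qquad 0<u\le1,\tag{2.1}$$
$$w(x)=\sup\{u\in(0,1]:\varphi_x(u)\le c\,\theta(x)\},\tag{2.2}$$
with $u/0=\infty$ and $\sup\emptyset=0$. Finally, let
$$H_c(\Delta)=w(o)^{-2}.$$

Informally, $\varphi_x(u)$ is the precision to which $u^{-2}$ draws determine $p(x)$, and $w(x)^{-2}$ is the effort needed to determine $Y(x)$. The next two theorems make this exact, with
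$$c_0=2^{-22}.$$

**Theorem 2.1.** *Take $c=c_0$. In any problem, let $x$ be a node of positive height and let $m\ge0$. Then $\mathrm{Interval}(x,m)$ makes at most $5\cdot4^m$ draws. It contains $p(x)$ with probability at least $31/32$. Its length is less than $2^{20}\varphi_x(2^{-m})$ with probability at least $31/32$.*

**Theorem 2.2.** *Algorithm 2 is valid for every problem. There is an absolute constant $A$ such that, whenever $H=H_{c_0}(\Delta)$ is finite,*
$$\mathrm E[e]\le A\,H\,\big\{\log(1/\gamma)+\log\big(2+|\log(H/\hat H)|\big)\big\}.$$

If the margins along the chain are almost surely positive, induction and dominated convergence give $w>0$ almost surely. The expected effort is then finite at every depth, with no Hölder condition. An inaccurate forecast costs only an iterated logarithm. A term of this kind already arises in deciding on which side of a threshold a single mean lies [8].

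For $k=1$ and $c\le1$, the recursion says that $H_c(\Delta)=u^{-2}$ for the largest $u$ with
$$\mathrm E\min\Big\{1,\frac{u}{c\,|p-\alpha|}\Big\}\le c\Delta .$$
For general $k$ and $c\le1$, dropping the minimum in (2.1) gives
$$H_c(\Delta)\le\frac{1}{c^{2k+2}\Delta^2}\Big(\mathrm E\prod_{j=1}^k\frac1{\theta(X_j)}\Big)^2,$$
where $X_j$ is the state of the chain at height $j$. Thus the effort depends on the first power of $1/\theta$ under the expectation, although resolving a single comparison costs of order $1/\theta^2$.

## 3. A lower bound on the effort

The recursion uses the size of each margin, but not the side of the threshold on which $p(x)$ lies. To express this, define a *profile* to be a chain as in Section 1 with thresholds, directions and an arbitrary measurable function $\theta\ge0$ at heights $1,\dots,k$. A profile has no outcomes.

A problem *follows* a profile if its nodes can be mapped to those of the profile in a way that preserves heights, transition probabilities, thresholds, directions and margins. All problems following one profile have the same $H_c(\Delta)$.

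**Theorem 3.1.** *Let $0<a\le1/2$. Consider a profile with thresholds in $[a,1-a]$ and margins in $(0,a/2]$, and let $0<\Delta\le a/2$ and $\gamma\le1/4$. There are two problems following this profile such that any algorithm valid for both has*
$$\mathrm E[e]\ge\frac a8\,H_{2/a}(\Delta)\log(1/\gamma)$$
*on each of them. This holds even if the algorithm knows the profile and is told the margin of every node that it draws.*

The factor $a/8$ does not depend on the depth. Multiplying $c$ by a constant has the same effect on $H_c$ as multiplying $\Delta$ and all margins by that constant. The two bounds can therefore be compared as follows.

Take any problem with positive margins and thresholds in $[a,1-a]$, and multiply its margins and $\Delta$ by $ac_0/2$. On a pair of problems following the new profile, every valid algorithm needs an expected effort of at least $(a/8)H\log(1/\gamma)$. Here $H$ is the quantity that Theorem 2.2 assigns to the original problem.

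A growth condition makes the rescaling unnecessary.

**Corollary 3.2.** *In the setting of Theorem 3.1, take $c=2/a$. Suppose that, for some $\varepsilon\in(0,1)$, we have $\varphi_x(\varepsilon u)\le\varphi_x(u)/2$ for all $x$ and $u$. Then the smallest worst-case expected effort of a valid algorithm, over the problems following the profile, is of order $H_{2/a}(\Delta)\log(1/\gamma)$. The constants depend only on $a$, $\varepsilon$ and $k$.*

The proof of Theorem 3.1 hides a sign at the root and passes it down the tree through noisy channels, as in the broadcasting model of [7]. The channel from $x$ to $x'$ has strength $\min\{1,w(x)/w(x')\}$. Equation (2.2) then produces exactly the required margins, and the strengths along any path multiply to at most $w(o)$.

## 4. Hölder margins

The counterpart at depth $k$ of the Hölder condition of [10] is
$$\mathrm P[\theta(X')\le h\mid x]\le Kh^\xi\quad\text{for all }h>0\text{ and all }x\text{ of height at least }2.\tag{4.1}$$
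Write $L=\log(1/\Delta)$ and
$$R(\Delta)=\begin{cases}\Delta^{-2},&\xi>1,\\ \Delta^{-2}L^{2k},&\xi=1,\\ \Delta^{-2/\xi^k},&\xi<1.\end{cases}$$

**Theorem 4.1.** *Fix $k\ge1$, $\xi>0$ and $K>0$. There is a constant $A=A(k,\xi,K)$ such that the following hold for all $\Delta\le1/8$ and $\gamma\le1/4$.*

*(i) On every problem satisfying (4.1), Algorithm 2 with $\hat H=R(\Delta)$ has $\mathrm E[e]\le A\,R(\Delta)\log(1/\gamma)$.*

*(ii) If $K\ge4^\xi$, any algorithm valid for all these problems has $\mathrm E[e]\ge A^{-1}R(\Delta)\log(1/\gamma)$ on one of them.*

*(iii) Let $\xi=1$ and $\rho\ge0$. For $\Delta\ge A\rho$, part (i) remains true under the following weaker condition. There is a set $\mathcal G$ of nodes containing $o$ such that, for all $h>0$ and all $x\in\mathcal G$ of height at least 2,*
$$\mathrm P[\theta(X')\le h\text{ or }X'\notin\mathcal G\mid x]\le Kh+\rho .$$

Part (iii) allows discrete distributions and rare degenerate nodes.

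Every $\xi>0$ gives a finite expected effort, but the three cases respond very differently to depth. For $\xi=1/2$, the optimal efforts at depths 1, 2 and 3 are of orders $\Delta^{-4}$, $\Delta^{-8}$ and $\Delta^{-16}$. For $\xi=1$, the power of $\Delta$ never changes. For $k=\xi=1$, the upper bound has the order obtained in [11], here with a coverage guarantee that survives when (4.1) fails.

## 5. The iterated bootstrap

A *bootstrap scheme* consists of a statistic $T$ and a rule for drawing a resample $D^*$ from any dataset $d$. Following Beran [1], put $p_0=-T$ and
$$p_{j+1}(d)=\mathrm P[p_j(D^*)\le p_j(d)\mid d].\tag{5.1}$$
Thus $p_1$ is the ordinary bootstrap $p$-value and $p_2$ is the double bootstrap $p$-value. We want $p_{k+1}(d_0)$ for an observed dataset $d_0$.

The threshold $p_j(d)$ in (5.1) is itself unknown, but this can be reduced to a problem with all thresholds equal to $1/2$. A node of height $j\le k$ is a pair $(d,d^*)$, marked as *plain* or *reversed*. Its outcome is to be $\mathbb I[p_j(d^*)\le p_j(d)]$ if it is plain, and the complement if it is reversed. This is observable for $j=0$.

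The children of the root are plain pairs $(d_0,D^*)$. A child of $(d,d^*)$ is, with probability $1/2$ each,

- the plain pair formed by $d^*$ and a new resample of $d^*$, or
- the reversed pair formed by $d$ and a new resample of $d$.

By induction, a node $x=(d,d^*)$ of height $j\ge1$ has
$$p(x)=\tfrac12\{p_j(d^*)+1-p_j(d)\}.$$
Comparing this with $1/2$ gives the required outcome, with margin $|p_j(d^*)-p_j(d)|/2$. Hence $\beta=p_{k+1}(d_0)$, and each draw costs one resample. In particular, Algorithm 2 is valid for every bootstrap scheme.

For the effort we use the following condition. There are sets of datasets $\mathcal G_1\supseteq\dots\supseteq\mathcal G_{k+1}\ni d_0$ such that, for $1\le j\le k$, $d\in\mathcal G_{j+1}$ and $h>0$,
$$\mathrm P\big[\,|p_j(D^*)-p_j(d)|\le h\text{ or }D^*\notin\mathcal G_j\bigm|d\,\big]\le Kh+\rho.\tag{5.2}$$
It holds with $\rho=0$ if the resampled $p$-values have uniformly bounded densities.

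**Theorem 5.1.** *Fix $k\ge1$ and $K>0$. There is a constant $A=A(k,K)$ such that the following hold for all $\Delta\le1/8$ and $\gamma\le1/4$.*

*(i) If (5.2) holds and $\Delta\ge A\rho$, then Algorithm 2 with $\hat H=\Delta^{-2}L^{2k}$ computes $p_{k+1}(d_0)$ with*
$$\mathrm E[e]\le A\,\Delta^{-2}\log^{2k}(1/\Delta)\log(1/\gamma).$$

*(ii) Let $K\ge8k$. Consider any algorithm that accesses the scheme only by resampling and by evaluating $T$, and that is valid for all schemes satisfying (5.2) with $\rho=0$. On one such scheme,*
$$\mathrm E[e]\ge A^{-1}\Delta^{-2}\log^{2k}(1/\Delta)\log(1/\gamma).$$

*(iii) For $\Delta\ge A\rho$, the bound in (i) also holds for the power $\mathrm P[p_k(D)\le\alpha]$ of the $k$-fold bootstrap test, where $D$ is a simulated dataset. Here we assume (5.2) for $j<k$, together with*
$$\mathrm P[\,|p_k(D)-\alpha|\le h\text{ or }D\notin\mathcal G_k]\le Kh+\rho,\qquad h>0.$$

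For fixed $\gamma$, the optimal worst-case efforts for the double, triple and quadruple bootstrap $p$-values are thus of orders $\Delta^{-2}L^2$, $\Delta^{-2}L^4$ and $\Delta^{-2}L^6$.

## 6. Example: Behrens–Fisher test

Condition (5.2) involves the iterated $p$-values. For a parametric bootstrap it can be deduced from a condition on $T$ alone. Suppose that resamples of $d$ are drawn from $P_{\hat\lambda(d)}$, where $\hat\lambda$ takes values in a set $\Lambda$.

**Lemma 6.1.** *Let $\nu$ be a continuous distribution and let $M\ge1$. Suppose that, under every $P_\lambda$ with $\lambda\in\Lambda$, the conditional law of $T$ given $\hat\lambda$ lies between the measures $\nu/M$ and $M\nu$. Then, for every $k$, condition (5.2) holds with $\rho=0$, $K=2M^{2^k}$ and each $\mathcal G_j$ containing all datasets.*

Consider testing equality of the means of two Gaussian samples, of sizes $n_1,n_2\ge2$ and with unknown variances, using Welch's statistic $T$. The nuisance parameter is
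$$\lambda=\frac{\sigma_1^2/n_1}{\sigma_1^2/n_1+\sigma_2^2/n_2}.$$
Let $\hat\lambda$ be its plug-in estimate, clipped to $\Lambda=[\lambda_0,1-\lambda_0]$ for some $\lambda_0\in(0,1/2)$. Resamples are drawn under the null hypothesis.

Put $f_i=n_i-1$ and $f=f_1+f_2$. Let $W_1,W_2$ be the chi-squared variables underlying the two sample variances, and let $B=W_1/(W_1+W_2)$. Under $P_\lambda$,
$$T=t/r,\qquad r^2=f\Big\{\frac{\lambda B}{f_1}+\frac{(1-\lambda)(1-B)}{f_2}\Big\}\in[\lambda_0,f],$$
where $t$ has Student's distribution with $f$ degrees of freedom and is independent of $B$. For fixed $\lambda$, the estimate $\hat\lambda$ is a function of $B$.

Given $B$, the ratio of the density of $T$ to that of $t$ at a point $z$ is
$$r\Big(\frac{1+z^2/f}{1+r^2z^2/f}\Big)^{(f+1)/2}.$$
This lies between $r$ and $r^{-f}$, so Lemma 6.1 applies with $M=\max\{f,1/\lambda_0\}^{f/2}$. Theorem 5.1(i) therefore holds for this test at every depth and for all sample sizes $n_1,n_2\ge2$.

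## 7. Conclusions

The recursion (2.1)–(2.2) describes the effort needed for a guaranteed precision in nested tests, up to a constant rescaling of the margins and of $\Delta$. Under Hölder conditions it gives the optimal order at every fixed depth. Under (5.2), iterating the bootstrap costs only logarithmic factors, and in the worst case none of them can be removed.

There are three limitations. First, we have not optimized the constants. They grow quickly with the depth, and the algorithm as stated is not meant for practical use. Second, the lower bounds concern the worst case among black-box problems with given margins, so a particular test may be cheaper. Third, we have verified (5.2) only for the parametric schemes of Section 6. The term $\rho$ leaves room for nonparametric resampling, but we have not proved the condition in that setting.

## Appendix A: Coverage and expected effort

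We use some immediate consequences of (2.1)–(2.2). The function $\varphi_x$ is continuous and nondecreasing, $\varphi_x(u)/u$ is nonincreasing, and $u\le\varphi_x(u)\le1$. For $u\in(0,1]$,
$$u\le w(x)\iff\varphi_x(u)\le c\,\theta(x).\tag{A.1}$$

Also, if each of $2r+1$ independent trials fails with probability at most $1/16$, then more than half fail with probability at most
$$\binom{2r+1}{r+1}16^{-r-1}\le\frac{4^{-r}}{16}.\tag{A.2}$$

In the rest of this appendix $c=c_0$. Call a node $x$ *sound* if, for every $i\ge0$:

- $\mathrm{Test}(x,i)$ makes at most $4^i$ draws;
- it returns $1-Y(x)$ with probability at most $1/16$;
- if $2^{-i}\le w(x)$, it returns $Y(x)$ with probability at least $15/16$.

Nodes of height 0 are sound.

**Lemma A.1.** *Let $x$ be sound, and let $b_l(x)$ be the expected charge of $\mathrm{Guess}(x,l)$. Then:*

*(a) the charge of $\mathrm{Guess}(x,l)$ is at most $(20/9)4^l$;*

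*(b) $\mathrm P[\mathrm{Guess}(x,l)\ne Y(x)]\le4^{-l}b_l(x)$;*

*(c) $\sum_{l=0}^m2^{-l}b_l(x)\le32\min\{2^m,1/w(x)\}$.*

*Proof.* Part (a) follows from $\sum_{r\ge0}(2r+1)4^{-r}=20/9$.

Let $\pi_i$ be the probability that stage $i$ is run, so that
$$b_l(x)=\sum_{i=0}^l\pi_i\{2(l-i)+1\}4^i.$$
Given that stage $i$ is run, the procedure ends there with a wrong value with probability at most $4^{i-l}$. This follows from (A.2) if $i<l$, and is trivial if $i=l$. The total error probability is thus at most $\sum_i\pi_i4^{i-l}\le4^{-l}b_l(x)$, which proves (b).

By (a), the sum in (c) is at most $(40/9)2^m$. Now suppose $w(x)>0$, and let $i_0$ be the least $i\ge0$ with $2^{-i}\le w(x)$. Then $2^{i_0}\le2/w(x)$. By (A.2), each stage from $i_0$ onward fails to stop the procedure with probability at most $1/16$. Hence $\pi_{i_0+n}\le16^{-n}$. For $l=i_0+r$ with $r\ge0$, it follows that
$$b_l(x)\le4^{i_0}\Big\{\sum_{n\ge0}(2r+2n+1)4^{-n}+\sum_{n\ge1}(2r+1)4^{-n}\Big\}\le\frac{10}3(r+1)4^{i_0}.$$
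Using (a) for $l<i_0$, and $\sum_{r\ge0}(r+1)2^{-r}=4$, we obtain
$$\sum_{l\ge0}2^{-l}b_l(x)\le\Big(\frac{20}9+\frac{40}3\Big)2^{i_0}\le\frac{32}{w(x)}.\qquad\square$$

*Proof of Theorem 2.1.* We use induction on the height. Suppose that all nodes one level below $x$ are sound. We prove the three assertions for $x$, and then that $x$ is sound if it is not the root.

*Effort.* By Lemma A.1(a), $1\le C_n\le1+(25/9)4^m\le4\cdot4^m$. So the total charge, and with it the number of draws, is at most $5\cdot4^m$. The pairs $(V_n,C_n)$ are independent and identically distributed, and $N\le4^m$ is a stopping time. With $\mu=\mathrm EC_1$, Wald's identity gives
$$\mu\,\mathrm EN\le5\cdot4^m.\tag{A.3}$$

*Coverage.* Put $\bar b_l=\mathrm E\,b_l(X')$, $\bar b_{-1}=0$ and $S=\sum_{l=0}^m2^{-l}\bar b_l$. Since $\mu=1+\sum_{l=0}^m2^{-l-1}(\bar b_l+\bar b_{l-1})$,
$$1+S/2\le\mu\le1+3S/4.\tag{A.4}$$

Write $Z_l=\mathrm{Guess}(X',l)$. The expectation of $V_1$ telescopes to $\mathrm EZ_m$, so Lemma A.1(b) gives
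$$|\mathrm EV_1-p(x)|\le4^{-m}\bar b_m\le2^{-m}S\le2^{1-m}\mu .$$
For $l\ge1$, the same lemma gives $\mathrm P[Z_l\ne Z_{l-1}]\le4^{-l}\bar b_l+4^{1-l}\bar b_{l-1}$. This also holds for $l=0$, because $\bar b_0=1$. Therefore
$$\mathrm EV_1^2=\sum_{l=0}^m2^{l+1}\mathrm P[Z_l\ne Z_{l-1}]\le6S\le12\mu .$$

By Wald's second identity and (A.3),
$$\mathrm E\Big|\sum_{n=1}^NV_n-Np(x)\Big|\le(12\mu\,\mathrm EN)^{1/2}+2^{1-m}\mu\,\mathrm EN\le(\sqrt{60}+10)2^m<18\cdot2^m .$$
By Markov's inequality, the interval misses $p(x)$ with probability at most $18/600<1/32$.

*Length.* Let $n=\lfloor4^m/(32\mu)\rfloor$. Then
$$\mathrm P[N\le n]=\mathrm P[C_1+\dots+C_n\ge4^m]\le1/32 .$$
By (A.4), Lemma A.1(c) and $\varphi_x(u)\ge u$, we have $\mu\le25\cdot2^m\varphi_x(2^{-m})$. So with probability at least $31/32$, the length is
$$\frac{1200\cdot2^m}N\le38400\,\mu\,2^{-m}\le960000\,\varphi_x(2^{-m})<2^{20}\varphi_x(2^{-m}).$$

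*Soundness.* $\mathrm{Test}(x,i)$ makes no draws if $i<2$, and at most $5\cdot4^{i-2}\le4^i$ otherwise. It can return the wrong outcome only if its interval misses $p(x)$.

Suppose that $2^{-i}\le w(x)$. By (A.1), $2^{-i}\le\varphi_x(2^{-i})\le c_0\theta(x)$. Hence $i\ge2$ and
$$2^{20}\varphi_x(2^{2-i})\le2^{22}\varphi_x(2^{-i})\le\theta(x).$$
With probability at least $15/16$, the interval contains $p(x)$ and is shorter than $\theta(x)$. It then excludes $\alpha(x)$, and the test returns $Y(x)$. $\square$

*Proof of Theorem 2.2.* If more than half of the intervals in round $m$ contain $\beta$, then so does $J_m$. By (A.2), the probability that some $J_m$ misses $\beta$ is at most
$$\sum_{m\ge0}\frac{\gamma}{16(|m-\hat m|+1)^2}<\gamma .$$

Let $m^*=\lceil\log_4H\rceil$ and $m\ge m^*$. By (A.1), $2^{20}\varphi_o(2^{-m})\le\Delta/4$. Each interval of round $m$ therefore lies within $[\beta-\Delta/4,\beta+\Delta/4]$ with probability at least $15/16$. If more than half of them do, the algorithm stops. By (A.2), round $m$ is reached with probability at most $16^{m^*-m}$. Including the earlier rounds,
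$$\mathrm E[e]\le5\cdot4^{m^*}\sum_{m\ge0}4^{-|m-m^*|}(2r_m+1).$$
The bound now follows from $4^{m^*}\le4H$, from $|m^*-\hat m|\le1+|\log_4(H/\hat H)|$ and from
$$r_m\le1+\log_4(1/\gamma)+\log_2(|m^*-\hat m|+1)+\log_2(|m-m^*|+1).\qquad\square$$

The function $z\log(2+|\log z|)$ is bounded on every interval $(0,A']$. Theorem 2.2 therefore gives, for $\gamma\le1/4$,
$$H_{c_0}(\Delta)\le A'\hat H\quad\Longrightarrow\quad\mathrm E[e]\le A''\hat H\log(1/\gamma),\tag{A.5}$$
where $A''$ depends only on $A'$.

## Appendix B: The lower bound

Put $\kappa=a/2$, $c=1/\kappa$ and $\alpha(o)=1/2$. Then $0<c\,\theta(x)\le1$ at all positive heights. If $w>0$ one level below $x$, then $\varphi_x(0+)=0$ and $\varphi_x(1)=1$. By induction and continuity,
$$w(x)>0\quad\text{and}\quad\kappa\,\varphi_x(w(x))=\theta(x).\tag{B.1}$$

We construct two problems. A node of positive height is a pair $(x,\sigma)$. The *label* $x$ is a node of the profile and is shown to the algorithm. The sign $\sigma\in\{-1,1\}$ is hidden. A child of $(x,\sigma)$ is generated as follows.

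1. Draw its label $X'\sim Q(x,\cdot)$.
2. Draw a bit $Y'$ with
$$\mathrm P[Y'=1\mid X']=\alpha(x)+\sigma\kappa\,s(x,X'),\qquad s(x,x')=\min\Big\{1,\frac{w(x)}{w(x')}\Big\}.\tag{B.2}$$
3. If $X'$ has height 0, its outcome is $Y'$. Otherwise give it the unique sign $\sigma'$ for which the value $p=\alpha(X')+\sigma'\theta(X')$ would produce the outcome $Y'$.

By (B.1) and induction on the height, each child does have outcome $Y'$, and
$$p(x,\sigma)=\alpha(x)+\sigma\kappa\,\varphi_x(w(x))=\alpha(x)+\sigma\theta(x).$$
The roots $(o,1)$ and $(o,-1)$ thus define two problems that follow the profile, with $\beta=1/2\pm\Delta$. Denote the corresponding laws by $\mathrm P_+$ and $\mathrm P_-$.

The next lemma adapts a known property of Ising models on trees, namely that external fields do not increase the influence of one spin on another; see [2]. For a single layer, adaptive sampling is treated by other arguments in [14] and [16]. The latter also uses perturbations at many scales, which it credits to preprints of Dewasurendra.

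**Lemma B.1.** *Suppose that an algorithm draws a node of height 0. Let $q_\pm$ be the probability under $\mathrm P_\pm$ that its outcome is 1, given its label and everything observed before. Then $q_\pm\in[a/2,1-a/2]$ and $|q_+-q_-|\le w(o)$.*

*Proof.* All probabilities in (B.2) lie in $[a/2,1-a/2]$, which gives the first assertion.

Let $o=x_{k+1},x_k,\dots,x_0$ be the labels on the path to the new node, and put $s_j=s(x_{j+1},x_j)$. Let $\zeta_{k+1}$ be the sign of the root. For $j\le k$, let $\zeta_j$ be the outcome of the path node at height $j$. For $1\le j\le k$, this outcome and the sign of the node determine each other. Thus (B.2) defines transition matrices $M_j(\zeta_{j+1},\zeta_j)$, whose two rows have success probabilities $\alpha(x_{j+1})\pm\kappa s_j$. On $[a/2,1-a/2]$ we have $q(1-q)\ge3a/8$. The log odds of the two rows therefore differ by at most
$$2\kappa s_j\cdot\frac8{3a}=\frac{8s_j}3.\tag{B.3}$$

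Consider the joint law of the observations and the hidden signs. The choices of the algorithm and the draws of the labels contribute factors that do not involve the signs. The remaining factors are the probabilities (B.2), one for each edge drawn. Summing over the signs off the path shows that the conditional law of $(\zeta_k,\dots,\zeta_0)$ is proportional to
$$\prod_{j=0}^kM_j(\zeta_{j+1},\zeta_j)\,f_j(\zeta_j).$$
Here $f_0=1$, and $f_j>0$ is the likelihood of the outcomes seen in the branches that leave the path at $x_j$. No $f_j$ depends on $\zeta_{k+1}$.

Put $h_0=1$ and $h_j(\zeta)=f_j(\zeta)\sum_{\zeta'}M_{j-1}(\zeta,\zeta')h_{j-1}(\zeta')$. The conditional law is then that of a Markov chain started at $\zeta_{k+1}$, with transition probabilities proportional to $M_j(\zeta_{j+1},\cdot)\,h_j(\cdot)$.

Multiplication by $h_j$ adds the same number to the log odds of both rows, so (B.3) still holds. The logistic function has slope at most $1/4$. Hence the success probabilities of the two rows differ by at most $2s_j/3\le s_j$. In a two-state chain these differences multiply, and so
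$$|q_+-q_-|\le\prod_{j=0}^ks_j\le\prod_{j=0}^k\frac{w(x_{j+1})}{w(x_j)}=w(o).\qquad\square$$

*Proof of Theorem 3.1.* We treat $\mathrm P_+$; the other case is symmetric. We may assume $\mathrm E_+[e]<\infty$. Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli distributions.

Given the past, the next choice of the algorithm and the next label have the same law under $\mathrm P_+$ and $\mathrm P_-$. By Lemma B.1, each observed outcome contributes a conditional divergence of
$$\mathrm{kl}(q_+,q_-)\le\frac{(q_+-q_-)^2}{q_-(1-q_-)}\le\frac{8w(o)^2}{3a}.$$

Let $E_n$ be the event that the algorithm stops within $n$ draws and reports an interval containing $1/2+\Delta$. The chain rule and the data processing inequality give
$$\mathrm{kl}(\mathrm P_+[E_n],\mathrm P_-[E_n])\le\frac{8w(o)^2}{3a}\,\mathrm E_+[e].$$
Such an interval cannot contain $1/2-\Delta$. By validity, $\mathrm P_-[E_n]\le\gamma$ and $\lim_n\mathrm P_+[E_n]\ge1-\gamma$. For $\gamma\le1/4$,
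$$\mathrm{kl}(1-\gamma,\gamma)=(1-2\gamma)\log\frac{1-\gamma}\gamma\ge\frac13\log(1/\gamma).$$
Letting $n\to\infty$ completes the proof. $\square$

*Proof of Corollary 3.2.* The lower bound is Theorem 3.1. For the upper bound, write $w,\varphi$ for $c=2/a$ and $w^0,\varphi^0$ for $c=c_0$. Choose an integer $n$ with $2^{-n}(2/a)\le c_0$.

We claim that $w^0\ge\varepsilon^{nj}w$ at height $j$. This is clear for $j=0$. If it holds at height $j-1$ and $x$ has height $j$, then
$$\varphi^0_x(\varepsilon^{nj}w(x))\le\varphi_x(\varepsilon^nw(x))\le2^{-n}\varphi_x(w(x))\le c_0\theta(x),$$
which proves the claim by (A.1). Hence $H_{c_0}\le\varepsilon^{-2n(k+1)}H_{2/a}$. Now apply (A.5) with $\hat H=H_{2/a}(\Delta)$. $\square$

## Appendix C: Hölder margins

*Proof of Theorem 4.1.* Constants $A$ may change from line to line. For $w\in[0,1]$ and $u\in(0,1]$,
$$\min\{1,u/w\}=u+u\int_u^1\mathbb I[w<s]\,s^{-2}\,\mathrm ds .$$
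At height 1 we have $\varphi_x(u)=u$. At greater heights, (A.1) gives
$$\varphi_x(u)=u+u\int_u^1\mathrm P[c\,\theta(X')<\varphi_{X'}(s)\mid x]\,s^{-2}\,\mathrm ds.\tag{C.1}$$

For $j\ge1$ define
$$g_j(u)=\begin{cases}u,&\xi>1,\\ u\{1+\log(1/u)\}^{j-1},&\xi=1,\\ u^{\xi^{j-1}},&\xi<1.\end{cases}$$
Direct integration shows that, on $(0,1]$,
$$u+u\int_u^1g_j(s)^\xi s^{-2}\,\mathrm ds\asymp g_{j+1}(u),\tag{C.2}$$
with constants depending only on $j$ and $\xi$.

*Parts (i) and (iii).* Take $c=c_0$. Under (4.1), induction using (C.1) and (C.2) gives $\varphi_x\le Ag_j$ at every node of height $j$.

Under the condition of (iii), the induction gives $\varphi_x\le A(g_j+\rho)$ for $x\in\mathcal G$ of height $j$. Indeed, if this holds at height $j$, then one level higher the probability in (C.1) is at most $KA\{g_j(s)+\rho\}/c_0+\rho$, and $u\int_u^1s^{-2}\,\mathrm ds\le1$.

In both cases $\varphi_o\le A(g_{k+1}+\rho)$, with $\rho=0$ in (i). Put $u=\varepsilon R(\Delta)^{-1/2}$ with $0<\varepsilon<1$. Then $g_{k+1}(u)/\Delta\to0$ as $\varepsilon\to0$, uniformly in $\Delta\le1/8$. This is immediate for $\xi\ne1$. For $\xi=1$ it follows from
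$$1+\log(1/u)\le\{k+2+\log(1/\varepsilon)\}L .$$
If $\varepsilon$ and $\rho/\Delta$ are small enough, then $\varphi_o(u)\le c_0\Delta$, and so $H_{c_0}(\Delta)\le\varepsilon^{-2}R(\Delta)$. Now apply (A.5).

*Part (ii).* Let $c\in\{4,8\}$. Consider a profile in which, for every $x$ of height at least 2,
$$\mathrm P[c\,\theta(X')\le h\mid x]=h^\xi,\qquad0\le h\le1.\tag{C.3}$$
By (C.1) and induction, $\varphi_x$ depends only on the height of $x$, and the probability in (C.1) equals $\varphi_{X'}(s)^\xi$. So (C.2) gives $\varphi_o\ge g_{k+1}/A$.

Since $\varphi_o(w(o))=c\Delta$, we obtain $g_{k+1}(w(o))\le A\Delta$. We also have $w(o)\le8\Delta$, and hence $1+\log(1/w(o))\ge L/3$. In each of the three cases, these inequalities imply
$$H_c(\Delta)\ge R(\Delta)/A.\tag{C.4}$$

Take $c=4$, all thresholds equal to $1/2$, and independent margins in $(0,1/4]$ with the law (C.3). Problems following this profile satisfy (4.1) with $K=4^\xi$. Theorem 3.1 with $a=1/2$ now gives (ii). $\square$

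## Appendix D: On the iterated bootstrap

*Proof of Theorem 5.1.* For (i), use the problem constructed in Section 5. Let $\mathcal G$ consist of the root and, for $1\le j\le k$, the pairs of height $j$ whose two datasets lie in $\mathcal G_j$. By (5.2), the condition of Theorem 4.1(iii) holds with $2K$ in place of $K$.

For (iii), let the children of the root be the datasets $D$. Give each of them height $k$ and threshold $\alpha$, and let its children be plain pairs $(D,D^*)$. Then $p(D)=p_k(D)$, and the same argument applies, with $D\in\mathcal G$ when $D\in\mathcal G_k$.

For (ii), we realize the two problems of Appendix B as bootstrap schemes. Let $\delta=1/(4k)$. A label of height $j\ge1$ is a vector $(v_0,\dots,v_j;\theta)$, with threshold $v_j$, direction "$\le$" and margin $\theta$. At the root, all $v_i=1/2$ and $\theta=\Delta$. There is a single label of height 0. For $j\ge2$, the label of a child has independent coordinates:

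- for $i\le j-2$, $v_i^*=v_i-\delta$ with probability $v_{i+1}$, and $v_i^*=v_i+\delta$ otherwise;
- $v_{j-1}^*=v_{j-1}$;
- $\theta^*$ is uniform on $(0,1/8]$.

Each $v_i$ changes at most $k$ times, so it stays in $[1/4,3/4]$. Apply the construction of Appendix B to this profile, with $a=1/4$.

Regard the resulting nodes as datasets, and their children as resamples. Define $p_0=-T$ to be $v_0$ at positive heights and $1-Y$ at height 0. A dataset of height 0 is its own resample.

We claim that a dataset $d$ of height $j\ge1$ satisfies
$$p_i(d)=v_i\quad(i<j),\qquad p_j(d)=p(d).\tag{D.1}$$
For $j=1$, this holds because $p_0(D^*)\le v_0$ exactly when $Y(D^*)=1$. Let $j\ge2$, and assume the claim at height $j-1$. Successively for $i=0,\dots,j-2$,
$$p_{i+1}(d)=\mathrm P[v_i^*\le v_i]=v_{i+1}.$$
The threshold of $D^*$ is $v_{j-1}$, so
$$p_j(d)=\mathrm P[p(D^*)\le v_{j-1}]=\mathrm E\,Y(D^*)=p(d).$$
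This proves (D.1). In particular, $p_{k+1}(d_0)=\beta$ when $d_0$ is the root.

Let $\mathcal G_j$ be the set of datasets of height at least $j$. If $d$ has height $j+1$, then $|p_j(D^*)-p_j(d)|=\theta^*$. If $d$ is higher, this difference equals $\delta$. Hence (5.2) holds with $\rho=0$ and constant $\max\{8,4k\}\le8k$.

Evaluating $T$ reveals only part of a label, or an outcome at height 0. Resampling a dataset of height 0 reveals nothing new. So Theorem 3.1 applies to any algorithm for these two schemes. The margins satisfy (C.3) with $c=8$ and $\xi=1$, and (C.4) completes the proof. $\square$

*Proof of Lemma 6.1.* Put $U=\nu([T,\infty))$. Under each $P_\lambda$, the conditional density of $U$ given $\hat\lambda$ lies in $[1/M,M]$ on $[0,1]$. Ties have probability zero, so replacing $p_0$ by $U$ does not change $p_1$.

Call an increasing bijection of $[0,1]$ *$A$-regular* if all its difference quotients lie in $[1/A,A]$. Suppose that $p_j=\psi_j(U,\hat\lambda)$, where each $\psi_j(\cdot,\lambda)$ is $A_j$-regular. This is true for $j=0$, with $A_0=1$.

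The conditional density of $p_j$ given $\hat\lambda$ then lies in $[1/(MA_j),MA_j]$. So the distribution function $F_j(\cdot,\lambda)$ of $p_j$ under $P_\lambda$ is $MA_j$-regular. By (5.1),
$$p_{j+1}=F_j\big(\psi_j(U,\hat\lambda),\hat\lambda\big),$$
and the supposition holds for $j+1$ with $A_{j+1}=MA_j^2$.

It follows that $MA_j=M^{2^j}$. This bounds the density of $p_j(D^*)$ given any dataset $d$, which proves (5.2). $\square$
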